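\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algorithmic}
\usepackage[numbers]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Policy Alignment in Reinforcement Learning\\ at the Hypergradient Rate $\widetilde\Theta(T^{-18/13})$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \textsf{PARL} framework of Chakraborty et al.\ treats reinforcement learning from human feedback as a bilevel problem. Its convergence theorem bounds the squared hypergradient by $O(1/T)$ after $T$ calls to an exact hypergradient oracle. We give a deterministic algorithm that uses the same oracle and attains $\widetilde O(T^{-18/13})$, with constants independent of dimension. The result covers sufficiently smooth policies and reward models whose curvature is bounded in trace norm. Smoothness alone cannot give this rate, since deterministic gradient methods are limited to $T^{-5/4}$ on general smooth functions. The gain comes from the fact that the response of the optimal policy to the reward has a Jacobian of bounded trace norm. This allows the Hessian of the alignment objective to be learned from hypergradients along the way. We also prove that $18/13$ is the best exponent for deterministic algorithms under our assumptions.
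\end{abstract}

\section{Introduction}

In reinforcement learning from human feedback (RLHF), a reward model is fitted to judgments about trajectories, and those trajectories come from a policy trained on the reward model. Chakraborty et al.\ \cite{parl} describe this loop by a bilevel program, \textsf{PARL}. Their algorithm \textsf{A-PARL} performs gradient ascent on the resulting objective $\Phi$. Their Theorem~1 yields a point with $\|\nabla\Phi\|^2=O(1/T)$ after $T$ upper-level iterations, and its proof uses $T(T+1)/2$ policy gradient steps.

Each upper-level iteration retrains the policy and evaluates it, so the dependence on $T$ matters. Later work on bilevel RL has weakened assumptions and added sample bounds, but the recent analysis of \cite{saxena} still has leading term $1/T$. Generic acceleration does somewhat better by treating $\Phi$ as an arbitrary smooth function. This leaves two questions. \textit{(i) Does the alignment objective have structure that allows a faster rate than smoothness alone? (ii) What is the best rate that this structure allows?} Our contributions are as follows.

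\begin{itemize}
\item \textbf{Trace-norm regularity.} For every smooth policy class, $\nabla^2\Phi$ is Lipschitz in \emph{trace norm} once the known regularizer is removed. The constant is proportional to a curvature parameter $\Lambda$ of the reward model. It does not depend on the number of policy parameters (Lemma~\ref{lem:trace}).
\item \textbf{A faster rate from the same oracle.} We obtain $\|\nabla\Phi\|^2=\widetilde O((\Lambda^{1/3}/T)^{18/13})$ from $T$ hypergradients and $\widetilde O(T)$ policy gradient steps (Theorem~\ref{thm:upper}). With $n$ reward parameters one always has $\Lambda=O(n)$. For a bounded head on any number of features, $\Lambda=O(1)$.
\item \textbf{A matching lower bound.} For $\Lambda=O(1)$, no deterministic algorithm improves this rate by more than logarithmic factors (Theorem~\ref{thm:lower}).
\end{itemize}

We assume more derivatives than \cite{parl}. Some additional regularity is needed, because a Lipschitz gradient alone permits no dimension-free rate better than $1/T$ \cite{lb1}. Our curvature assumption on the lower level is weaker than theirs. Table~\ref{tab} compares the rates.

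\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Result & Regularity of $\Phi$ & $\|\nabla\Phi\|^2$ after $T$ gradients\\
\midrule
Bilevel RL \cite{parl,shen,saxena} & Lipschitz gradient & $T^{-1}$\\
Accelerated bilevel methods \cite{rahgd} & Lipschitz Hessian & $T^{-8/7}$\\
Guarded acceleration \cite{guilty} & Lipschitz third derivative & $T^{-6/5}$\\
Online quasi-Newton \cite{jiang} & Lipschitz Hessian & $(n^{1/4}/T)^{16/13}$\\
Hessian reuse \cite{adil} & Lipschitz Hessian & $(n^{1/3}/T)^{4/3}$\\
Deterministic lower bound \cite{lb2} & smooth to any fixed order & $\Omega(T^{-5/4})$\\
\midrule
Theorem~\ref{thm:upper} & Assumptions \ref{as:smooth}--\ref{as:lower} & $(\Lambda^{1/3}/T)^{18/13}$\\
Theorem~\ref{thm:lower} & the same, with $\Lambda=O(1)$ & $\Omega(T^{-18/13})$\\
\bottomrule
\end{tabular}
\caption{Rates with exact oracles, up to logarithmic factors.}
\label{tab}
\end{table}

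\section{Related Works}

\textbf{Bilevel RL.} Shen et al.\ \cite{shen} study penalty formulations, and Yang et al.\ \cite{sobirl} derive hypergradients from the soft Bellman equation. The number of samples needed for squared hypergradient $\epsilon$ has been reduced from $\widetilde O(\epsilon^{-3})$ \cite{gaur25} to $\widetilde O(\epsilon^{-2})$ \cite{saxena,gaur26}. The last two papers work with a locally nondegenerate policy response, as we do. Sampling error is a separate question from ours, and we keep the exact oracles of \cite{parl}.

\textbf{Acceleration and learned curvature.} Our regularized epochs and our use of third-order smoothness along a line follow the ``convex until proven guilty'' method of Carmon et al.\ \cite{guilty}. We replace its gradient steps by accelerated proximal steps \cite{guler}, analyzed with a standard Lyapunov function \cite{wilson}. The closest results on approximate Hessians are \cite{jiang,adil}. They need one derivative fewer than we do, but their gradient bounds depend on dimension. Our matrix update is a block form of Powell's symmetric update \cite{powell}. The idea of correcting a matrix model only when it fails, and charging the correction to a Schatten norm, comes from the work of Karmarkar et al.\ \cite{kos} on matrix games. To our knowledge, the trace-norm regularity of $\Phi$ and the exponent $18/13$ are new.

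\textbf{Lower bounds.} We use chain functions and resisting rotations \cite{lb1,lb2}, together with a gate on the last large coordinate similar to that of \cite{arjevani}. As we recall it, chains of blocks also underlie the sharp bounds of \cite{zhou} for general smooth functions. The additional difficulty here is to keep the trace norm bounded.

\section{Problem Formulation}

Consider an MDP with horizon $H$, discount $\gamma\le1$, rewards $r_\nu(s,a)$ with $\nu\in\R^n$, and positive policy densities $\pi_\theta(a|s)$ with $\theta\in\R^d$. The return of a trajectory is $R_\nu(\tau)=\sum_{h<H}\gamma^hr_\nu(s_h,a_h)$. An observation $\xi=(\tau_0,\tau_1,y)$ consists of two independent trajectories of $\pi_\theta$ and a label $y$. Given the trajectories, the law of $y$ does not depend on $(\nu,\theta)$. We write $\E_\theta$ for expectation over $\xi$.

\subsection{The Bilevel Problem and Its Oracles}

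Let
\[
F(\nu,\theta)=\E_\theta[U_\nu(\xi)],\qquad V(\nu,\theta)=\E_\theta[R_\nu(\tau_0)]-\Omega(\theta).
\]
The alignment problem is
\begin{equation}\label{eq:problem}
\max_\nu\ \Phi(\nu):=F(\nu,\theta^*(\nu))+Z(\nu),\qquad \theta^*(\nu)\in\arg\max_\theta V(\nu,\theta).
\end{equation}
Here $U_\nu$ is the designer's utility and $Z$ is a known regularizer. The policy regularizer $\Omega$ is optional, and \cite{parl} takes $\Omega=0$.

\textbf{Lower level.} A lower-level call returns the policy gradient $\nabla_\theta V(\nu,\theta)$.

\textbf{Upper level.} An upper-level call at $(\nu,\theta)$ returns
\begin{equation}\label{eq:oracle}
\nabla_\nu F-\nabla^2_{\nu\theta}V\,[\nabla^2_\theta V]^{-1}\nabla_\theta F+\nabla Z ,
\end{equation}
which equals $\nabla\Phi(\nu)$ when $\theta=\theta^*(\nu)$. \textsf{A-PARL} makes one such call per iteration. Throughout, $T$ counts \emph{all} upper-level calls, including those made by subroutines. Linear algebra is not counted.

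\subsection{RLHF as a Special Case}

Let $y=1$ if $\tau_0$ is preferred and $y=-1$ otherwise, and let $\sigma$ be the logistic function. The Bradley--Terry log-likelihood is the utility
\begin{equation}\label{eq:bt}
U_\nu(\xi)=\log\sigma\Big(y\sum_{h<H}\big[r_\nu(s_h^0,a_h^0)-r_\nu(s_h^1,a_h^1)\big]\Big).
\end{equation}

\section{Proposed Approach: Acceleration with a Repaired Hessian Model}\label{sec:alg}

We minimize $f=-\Phi/L_\Phi$, where $L_\Phi$ is the smoothness constant of Lemma~\ref{lem:trace}. The known part of its Hessian is $N=-\nabla^2Z/L_\Phi$. The algorithm keeps a symmetric matrix $W$ as a model of the rest.

\textbf{Where the exponent comes from.} An epoch works at scale $\rho\approx\epsilon^{1/3}$. It finds either a gradient of norm $\epsilon$ or a decrease of order $\rho^4$. If the Hessian model has error $\delta$ in the directions used, acceleration needs about $\sqrt\delta/\rho$ steps per epoch. During the epoch the Hessian drifts by about $\Lambda\rho$ in trace norm. Each failure of the model lets us remove about $\delta$ of this error, so there are about $\Lambda\rho/\delta$ failures per epoch on average. The two costs balance at $(\Lambda/\rho)^{1/3}$. The total is $\Lambda^{1/3}\rho^{-13/3}\approx\Lambda^{1/3}\epsilon^{-13/9}$.

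\textbf{Parameters.} Let $\rho=(\epsilon/(51L_\Phi))^{1/3}$, with $\epsilon$ small enough that $\rho\le10^{-3}$. With $\Lambda\ge1$ from Assumption~\ref{as:trace}, set
\[
q=\tfrac16(\rho/\Lambda)^{1/3},\quad m=\frac{\rho^2}{q^2},\quad \delta=\frac m{12},\quad s=2\rho q,\quad \alpha=400\rho^2,\quad
K=\Big\lceil\frac4q\log\frac1\rho\Big\rceil,\quad \zeta=\frac{\rho^6}{7K}.
\]
Then $\delta=3(\Lambda\rho^2)^{2/3}$ and $q\le1/60$, and
\begin{equation}\label{eq:params}
ms^2=4\rho^4,\qquad 6s\le\min\{\delta,\rho/5\},\qquad \delta\ge4\rho^2\ge14\rho^3,\qquad \zeta\le\delta s .
\end{equation}

\textbf{Gradient evaluation.} A \emph{query} at $x$ retrains the policy and makes one upper-level call. It returns $g(x)$ with $\|g(x)-\nabla f(x)\|\le\zeta$ (Lemma~\ref{lem:inner}).

\textbf{Subroutines.} Let $x_0$ be the start of the current epoch and $x_k$ its current iterate. Direction arguments are normalized to unit length, and a call with a zero direction is skipped.
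\begin{itemize}
\item $\textsc{Test}(z)$ estimates $f(z)-f(x_0)$ by Simpson's rule,
\[
\tfrac16\big\langle g(x_0)+4g(\tfrac{x_0+z}2)+g(z),\ z-x_0\big\rangle .
\]
If this is at most $-\rho^4$, it \emph{restarts}: a new epoch begins at $z$, and $W$ is kept.
\item $\textsc{Line}(x,e)$ applies \textsc{Test} to the four points $x\pm\rho e$ and $x\pm2\rho e$.
\item $\textsc{Check}(e)$ uses the residuals $a(u)=\rho^{-3}[g(x_k+\rho^3u)-g(x_k)]-(N(x_k)+W)u$. It \emph{passes} if $\|a(e)\|\le\delta$. Otherwise, let the columns of $Q$ be an orthonormal basis of $\operatorname{span}\{e,a(e)\}$, and let $Y$ hold their residuals. It then \emph{repairs} the model:
\begin{equation}\label{eq:repair}
W\leftarrow W+YQ^\top+QY^\top-\tfrac12Q(Q^\top Y+Y^\top Q)Q^\top .
\end{equation}
\end{itemize}

\textbf{Proximal step.} Let $\hat f(x)=f(x)+\frac\alpha2\|x-x_0\|^2$, $v_0=0$ and $v_k=x_k-x_{k-1}$. The next iterate is an approximate stationary point of
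\[
\psi_k(z)=\hat f(z)+\tfrac{m(1+2q)}2\|z-x_k\|^2-m\ip{v_k}{z-x_k}.
\]
We write $g_k(z)$ for $\nabla\psi_k(z)$ with $g(z)$ in place of $\nabla f(z)$.

\begin{algorithm}[ht]
\caption{One epoch. Initially $x_0=\nu_0$ and $W=0$. After any repair, return to line~\ref{ln:B} with the same $k$.}
\label{alg}
\begin{algorithmic}[1]
\FOR{$k=0,\dots,K-1$}
\STATE $B\gets N(x_k)+W$; \ $M\gets B+(\alpha+m(1+2q))I$; \ $z\gets x_k$ \label{ln:B}
\STATE If $B$ has an eigenvector $e$ with eigenvalue below $-3\delta$, run $\textsc{Check}(e)$ and then $\textsc{Line}(x_k,e)$ \label{ln:neg}
\WHILE{$\|g_k(z)\|>6\zeta$}
\STATE $p\gets-M^{-1}g_k(z)$; \ $\textsc{Check}(p)$
\STATE If $\|p\|>3s$, run $\textsc{Test}(z+3sp/\|p\|)$ \label{ln:long}
\STATE $z\gets z+p$
\ENDWHILE
\STATE $\textsc{Test}(z)$; \ $\textsc{Line}(x_k,z-x_k)$; \ $x_{k+1}\gets z$ \label{ln:accept}
\ENDFOR
\STATE If $\|g(x_K)\|\le50\rho^3$, \textbf{output} $\hat\nu=x_K$ and stop
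\STATE $w\gets x_K-\rho^3g(x_K)/\|g(x_K)\|$; \ $\textsc{Test}(w)$; \ $\textsc{Line}(x_k,w-x_k)$ for $k=1,\dots,K$ \label{ln:last}
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}

We write $\|\cdot\|$ for Euclidean and operator norms. The trace norm $\|\cdot\|_1$ is the sum of the singular values. The matrix $D^3h[e]$ is the derivative of $\nabla^2h$ in direction $e$. Constants in $O(\cdot)$ depend only on $H$ and on the numbers $L,\mu,\Delta$ below.

\begin{assump}[Smoothness]\label{as:smooth}
The following derivatives are continuous and bounded in norm by $L$, uniformly in $s,a,\xi$: orders $0$ to $4$ of $r_\nu(s,a)$ and $U_\nu(\xi)$; orders $1$ to $5$ of $\log\pi_\theta(a|s)$; orders $2$ to $4$ of $Z$; and orders $2$ to $5$ of $\Omega$. Also $\sup\Phi-\Phi(\nu_0)\le\Delta$.
\end{assump}

\begin{assump}[Reward curvature]\label{as:trace}
There is $\Lambda\ge1$ such that each function $h(\nu)=r_\nu(s,a)$ or $h(\nu)=U_\nu(\xi)$ satisfies $\|\nabla^2h\|_1\le\Lambda$ and $\|D^3h[e]\|_1\le\Lambda$ for all unit $e$.
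\end{assump}

Under Assumption~\ref{as:smooth}, the first two derivatives of $\nabla_\theta V$ are bounded by some $L_V=O(1)$ (Appendix~\ref{app:trace}).

\begin{assump}[Lower level]\label{as:lower}
The selection $\theta^*(\nu)$ is continuous, and $\nabla_\theta^2V(\nu,\theta^*(\nu))\preceq-\mu I$ for all $\nu$, where $\mu>0$. The initial policy satisfies $\|\theta^0-\theta^*(\nu_0)\|\le c_0:=\mu/(2L_V)$.
\end{assump}

Softmax policies with bounded features, the example used in \cite{parl}, satisfy Assumption~\ref{as:smooth}. Assumption~\ref{as:trace} always holds with $\Lambda=\max\{1,nL\}$. Suppose that $r_\nu(s,a)$ depends on $\nu$ through $k$ linear forms, which may vary with $(s,a)$. Then $\nabla^2r_\nu$ and $D^3r_\nu[e]$ have rank at most $k$, and the corresponding matrices for \eqref{eq:bt} have rank at most $2Hk$. So $\Lambda=O(k)$. This covers $r_\nu=\tanh\ip{\nu}{\phi(s,a)}$, and a trained layer of width $k$, on any number of features. The lower-level assumption of \cite{parl} implies Assumption~\ref{as:lower} after an initial solve (Appendix~\ref{app:assump}).

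The first lemma is the structural fact behind the rate.

\begin{lemma}\label{lem:trace}
Under Assumptions \ref{as:smooth}--\ref{as:lower}, there is $L_\Phi=O(1)$, $L_\Phi\ge1$, such that $\|D^jf\|\le1$ for $j=2,3,4$. Moreover, $\nabla^2f-N$ has trace norm at most $\Lambda$ and is $\Lambda$-Lipschitz in trace norm.
\end{lemma}

The next three lemmas, under the same assumptions, control the lower level, the repairs and the epochs.

\begin{lemma}\label{lem:inner}
If the queries start at $\nu_0$ and consecutive queries are at distance at most $1$, each can be answered with one upper-level call and $O(\log(1/\zeta))$ lower-level calls.
\end{lemma}

\begin{lemma}\label{lem:repair}
Let $E=\nabla^2f(x_k)-N(x_k)-W$. If $\textsc{Check}(e)$ passes, then $\|Ee\|\le2\delta$. If it repairs, then $\|E\|_1$ decreases by at least $\delta/2$.
\end{lemma}

An \emph{attempt} is one execution of lines \ref{ln:B}--\ref{ln:accept}, possibly cut short by a repair or restart.

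\begin{lemma}\label{lem:epoch}
Every epoch has the following properties.
\begin{enumerate}
\item[(i)] Its iterates satisfy $\|x_k-x_0\|\le\rho/10$ and $\|v_k\|\le s$. Its queries lie within $2.1\rho$ of $x_0$.
\item[(ii)] Each attempt is well defined and makes $O(\log(\Lambda/\rho))$ queries.
\item[(iii)] A restart at $z$ has $f(z)\le f(x_0)-\rho^4/2$. If line~\ref{ln:last} is reached, a restart occurs there.
\end{enumerate}
\end{lemma}

The lemmas are proved in Appendix~\ref{app:lemmas}. They give our main result, proved in Appendix~\ref{app:upper}.

\begin{thm}\label{thm:upper}
Under Assumptions \ref{as:smooth}--\ref{as:lower}, for $0<\epsilon\le51\cdot10^{-9}L_\Phi$, Algorithm~\ref{alg} outputs $\hat\nu$ with $\|\nabla\Phi(\hat\nu)\|\le\epsilon$ after at most
\[
T=O\big(\Lambda^{1/3}\epsilon^{-13/9}\log^2(\Lambda L_\Phi/\epsilon)\big)
\]
upper-level calls and $O(T\log(\Lambda L_\Phi/\epsilon))$ lower-level calls. Hence a sufficiently large budget $T$ gives
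\[
\|\nabla\Phi(\hat\nu)\|^2=O\bigg(\Big(\frac{\Lambda^{1/3}\log^2(\Lambda T)}{T}\Big)^{18/13}\bigg).
\]
\end{thm}

The exponent cannot be improved, as we show in Appendix~\ref{app:lower}.

\begin{thm}\label{thm:lower}
There are absolute constants $L,\Lambda,\Delta,c>0$ with the following property. Let $T\ge2$, and consider any deterministic algorithm that accesses the environment through $T$ upper-level calls and any number of lower-level calls. In sufficiently high dimension there is an RLHF instance \eqref{eq:bt}, satisfying Assumptions \ref{as:smooth}--\ref{as:lower} with $H=\mu=1$, on which its output obeys
\[
\|\nabla\Phi(\hat\nu)\|^2\ge c\,(T\log T)^{-18/13}.
\]
This remains true if upper-level calls also return the value of $F$.
\end{thm}

\section{Conclusion}

For smooth models with bounded reward curvature, the dimension-free deterministic rate for \textsf{PARL} is $T^{-18/13}$ up to logarithms. Both bounds concern exact oracle calls, and we make no claim about sampling or arithmetic cost. The lower bound uses a specially built reward model. It leaves open whether randomization, or a narrower class such as $\tanh\ip\nu\phi$, allows a faster rate.

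\begin{thebibliography}{99}\small
\bibitem{adil} D.~Adil, B.~Bullins, A.~Sidford, C.~Zhang. Balancing gradient and Hessian queries in non-convex optimization. 2025.
\bibitem{arjevani} Y.~Arjevani, Y.~Carmon, J.~Duchi, D.~Foster, N.~Srebro, B.~Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Math.\ Program.}, 2023.
\bibitem{guilty} Y.~Carmon, J.~Duchi, O.~Hinder, A.~Sidford. ``Convex until proven guilty'': dimension-free acceleration of gradient descent on non-convex functions. \emph{ICML}, 2017.
\bibitem{lb1} Y.~Carmon, J.~Duchi, O.~Hinder, A.~Sidford. Lower bounds for finding stationary points I. \emph{Math.\ Program.}, 2020.
\bibitem{lb2} Y.~Carmon, J.~Duchi, O.~Hinder, A.~Sidford. Lower bounds for finding stationary points II: first-order methods. \emph{Math.\ Program.}, 2021.
\bibitem{parl} S.~Chakraborty, A.~S.~Bedi, A.~Koppel, H.~Wang, D.~Manocha, M.~Wang, F.~Huang. PARL: a unified framework for policy alignment in reinforcement learning from human feedback. \emph{ICLR}, 2024. arXiv:2308.02585.
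\bibitem{gaur25} M.~Gaur et al. On the sample complexity bounds in bilevel reinforcement learning. arXiv:2503.17644, 2025.
\bibitem{gaur26} M.~Gaur, N.~Saxena, V.~Aggarwal. Improved sample complexity analysis for first order bilevel reinforcement learning. arXiv:2611.01500, 2026.
\bibitem{guler} O.~G\"uler. New proximal point algorithms for convex minimization. \emph{SIAM J.\ Optim.}, 1992.
\bibitem{jiang} R.~Jiang, A.~Mokhtari, F.~Patitucci. Improved complexity for smooth nonconvex optimization: a two-level online learning approach with quasi-Newton methods. \emph{STOC}, 2025.
\bibitem{kos} I.~Karmarkar, L.~O'Carroll, A.~Sidford. Solving zero-sum games with fewer matrix-vector products. \emph{FOCS}, 2025.
\bibitem{powell} M.~J.~D.~Powell. A new algorithm for unconstrained optimization. In \emph{Nonlinear Programming}, 1970.
\bibitem{saxena} N.~Saxena, M.~Gaur, V.~Aggarwal. Hypergradient-based bilevel reinforcement learning with improved sample complexity. arXiv:2607.28849, 2026.
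\bibitem{shen} H.~Shen, Z.~Yang, T.~Chen. Principled penalty-based methods for bilevel reinforcement learning and RLHF. \emph{ICML}, 2024.
\bibitem{wilson} A.~Wilson, B.~Recht, M.~Jordan. A Lyapunov analysis of accelerated methods in optimization. \emph{JMLR}, 2021.
\bibitem{rahgd} H.~Yang, L.~Luo, C.~J.~Li, M.~Jordan. Accelerating inexact hypergradient descent for bilevel optimization. 2023.
\bibitem{sobirl} Y.~Yang, B.~Gao, Y.~Yuan. Bilevel reinforcement learning via the development of hyper-gradient without lower-level convexity. \emph{AISTATS}, 2025.
\bibitem{zhou} D.~Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. Preprint, 2026. Cited from memory; no result of it is used.
\end{thebibliography}

\appendix

\section{Additional Lemmas}

\begin{lemma}\label{lem:test}
Let $\|z-x_0\|\le2.1\rho$. If $\textsc{Test}(z)$ restarts, then $f(z)\le f(x_0)-\rho^4/2$. Otherwise $f(z)\ge f(x_0)-3\rho^4/2$.
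\end{lemma}
\begin{proof}
Let $\ell=\|z-x_0\|$. The derivative of $f$ along the segment differs from its quadratic Taylor polynomial at the midpoint by at most $|t|^3/6$ at offset $t$. Simpson's rule is exact for quadratics. Its error is therefore at most $\ell^4/192+\ell^4/144\le\rho^4/4$. The query errors add at most $\ell\zeta\le\rho^4/4$.
\end{proof}

\begin{lemma}\label{lem:line}
Let $\|x-x_0\|\le\rho/10$ and $f(x)\le f(x_0)+\rho^4/2$. If $\textsc{Line}(x,e)$ does not restart, then $h(t)=f(x+te)$ satisfies $h''(t)\ge-4\rho^2$ for $|t|\le\rho/3$. In particular, $\hat f$ is $\rho^2$-strongly convex on that segment.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:test}, $h(\rho u)-h(0)\ge-2\rho^4$ for $u=\pm1,\pm2$. Write the cubic Taylor polynomial of the left side as $\rho^4(b_1u+b_2u^2+b_3u^3)$. The remainder is at most $\rho^4u^4/24\le\rho^4$ at these four points. Hence
\[
|b_1+b_3|\le b_2+3,\qquad |2b_1+8b_3|\le4b_2+3,
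\]
which gives $6|b_3|\le6b_2+9$. For $|u|\le1/3$ it follows that
\[
h''(\rho u)\ge\rho^2\big(2b_2-2|b_3|-\tfrac1{18}\big)\ge-4\rho^2.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

By Lemma~\ref{lem:epoch}(iii), there are at most $n_{\rm ep}=1+2\Delta/\rho^4$ epochs.

To count repairs, follow the nonnegative quantity $\|\nabla^2f(x)-N(x)-W\|_1$, where $x$ is the current iterate. By Lemma~\ref{lem:trace}, it starts at most at $\Lambda$, and a move of $x$ raises it by at most $\Lambda$ times the distance moved. By Lemma~\ref{lem:epoch}(i), the distance moved in one epoch, including the restart, is at most $Ks+2.2\rho=O(\rho\log(1/\rho))$. Each repair lowers the quantity by at least $\delta/2$. So the number of repairs is at most
\[
\frac{2\Lambda}\delta\Big(1+O\big(n_{\rm ep}\,\rho\log(1/\rho)\big)\Big)=O\big(\Lambda^{1/3}\rho^{-13/3}\log(1/\rho)\big).
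\]

At most $Kn_{\rm ep}$ attempts end without a repair, and this number has the same order. Each attempt makes $O(\log(\Lambda/\rho))$ queries. The last two lines make $O(K)$ queries per epoch. Thus the algorithm stops after $O(\Lambda^{1/3}\rho^{-13/3}\log^2(\Lambda/\rho))$ queries.

By Lemma~\ref{lem:epoch}(iii), it can stop only by producing an output. That output satisfies
\[
\|\nabla\Phi(\hat\nu)\|\le L_\Phi(50\rho^3+\zeta)\le\epsilon .
\]
Consecutive queries are within distance $1$ by Lemma~\ref{lem:epoch}(i), so Lemma~\ref{lem:inner} applies. Substituting $\rho^3=\epsilon/(51L_\Phi)$ gives both call counts. \qed

\section{Proof of Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:trace}}\label{app:trace}

\textbf{Operator norms.} Let $S=\sum\nabla_\theta\log\pi_\theta(a|s)$, summed over both trajectories of $\xi$. Likelihood ratios between nearby policies are bounded and have bounded derivatives. We may therefore differentiate repeatedly by the rule
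\begin{equation}\label{eq:score}
\nabla_\theta\E_\theta[h]=\E_\theta[\nabla_\theta h+hS].
\end{equation}
Assumption~\ref{as:smooth} then bounds the derivatives of orders $1$ to $4$ of $F$ and of $\nabla_\theta V$ by $O(1)$.

Since $\theta^*$ is a continuous selection of nondegenerate zeros of $\nabla_\theta V$, the implicit function theorem shows that it is $C^4$. Its Jacobian is
\[
J=A^{-1}X,\qquad A=-\nabla_\theta^2V\succeq\mu I,\qquad X=\E_\theta\big[S\,\nabla_\nu R_\nu(\tau_0)^\top\big],
\]
evaluated at $(\nu,\theta^*(\nu))$. Differentiating this formula three times bounds the derivatives of $\theta^*$ of orders $1$ to $4$. The chain rule gives $\|D^j\Phi\|=O(1)$ for $j=2,3,4$.

\textbf{The response Jacobian.} The matrix $X$ is an average of rank-one matrices of norm $O(1)$. By \eqref{eq:score}, its derivative in any unit direction of $(\nu,\theta)$ is an average of sums of three such matrices. Both therefore have trace norm $O(1)$. Multiplication by a matrix increases the trace norm by at most a factor equal to its operator norm. So $J$ and its unit directional derivatives have trace norm $O(1)$.

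\textbf{The Hessian.} Fix $\bar\nu$, let $\lambda=A^{-1}\nabla_\theta F$ at $(\bar\nu,\theta^*(\bar\nu))$, and put $\mathcal L=F+\ip\lambda{\nabla_\theta V}$. Then $(\Phi-Z)(\nu)=\mathcal L(\nu,\theta^*(\nu))$ for every $\nu$. At $\bar\nu$ we have $\nabla_\theta\mathcal L=0$, so the second derivative of $\theta^*$ drops out of the chain rule:
\[
\nabla^2(\Phi-Z)=\nabla^2_{\nu}\mathcal L+\nabla^2_{\nu\theta}\mathcal L\,J+J^\top\nabla^2_{\theta\nu}\mathcal L+J^\top\nabla^2_{\theta}\mathcal L\,J .
\]
Now let $\bar\nu$ vary. The vector $\lambda$ and the blocks of $\nabla^2\mathcal L$ are bounded and have bounded derivatives in operator norm. Each of the last three terms contains a factor $J$. These terms and their unit directional derivatives thus have trace norm $O(1)$. The first term is
\[
\nabla_\nu^2\mathcal L=\E_\theta\big[\nabla^2_\nu U_\nu+\ip\lambda S\nabla^2_\nu R_\nu\big].
\]
By Assumption~\ref{as:trace} and \eqref{eq:score}, it and its unit directional derivatives have trace norm $O(\Lambda)$. A large enough $L_\Phi=O(1)$ gives all the claims. \qed

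\subsection{Proof of Lemma \ref{lem:inner}}

Within distance $c_0$ of $\theta^*(\nu)$ we have $-L_VI\preceq\nabla_\theta^2V\preceq-\frac\mu2I$. There, a policy gradient step of size $1/L_V$ contracts the distance to $\theta^*(\nu)$ by the factor $1-\mu/(2L_V)$. So $O(1)$ steps reduce an error of $c_0$ to $c_0/2$.

The map $\theta^*$ is $(L_V/\mu)$-Lipschitz. Divide the segment between consecutive queries into $O(1)$ pieces, on each of which $\theta^*$ moves by at most $c_0/2$. Restore the error to $c_0/2$ after each piece. At the new query, $O(\log(1/\zeta))$ further steps reduce the error to a small constant times $\zeta$. The expression \eqref{eq:oracle} is $O(1)$-Lipschitz in $\theta$ on this ball. One upper-level call, divided by $-L_\Phi$, therefore gives $g$. \qed

\subsection{Proof of Lemma \ref{lem:repair}}

For unit $u$, Taylor's theorem gives $\|a(u)-Eu\|\le\rho^3/2+2\zeta/\rho^3\le\rho^3$. This proves the claim about a pass.

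For a repair, let $P=QQ^\top$ and $P^\perp=I-P$. If $Y$ were exactly $EQ$, then \eqref{eq:repair} would replace $E$ by
\[
E-EP-PE+PEP=P^\perp EP^\perp .
\]
Since $Q$ has at most two columns, $\|Y-EQ\|_1\le2\rho^3$. The actual new error is therefore within $6\rho^3$ of $P^\perp EP^\perp$ in trace norm.

The matrix $O=P-P^\perp$ is orthogonal, and $PEP+P^\perp EP^\perp=\frac12(E+OEO)$. The left side is block diagonal, so
\[
\|PEP\|_1+\|P^\perp EP^\perp\|_1\le\|E\|_1 .
\]
Both $e$ and $a(e)$ lie in the range of $P$. Hence $\|PEP\|_1\ge\|PEe\|\ge\|a(e)\|-\rho^3>\delta-\rho^3$. The trace norm falls by at least $\delta-7\rho^3\ge\delta/2$. \qed

\subsection{Proof of Lemma \ref{lem:epoch}}

Let $\mathcal H_k=\hat f(x_k)+\frac m2\|v_k\|^2$. We prove by induction that each iterate satisfies
\begin{equation}\label{eq:inv}
\mathcal H_k\le f(x_0)+7k\zeta,\qquad f(x_k)\ge f(x_0)-\tfrac32\rho^4 .
\end{equation}
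This is clear for $k=0$. Since $7K\zeta=\rho^6$, it implies
\[
\tfrac\alpha2\|x_k-x_0\|^2+\tfrac m2\|v_k\|^2\le2\rho^4 .
\]
Thus $\|x_k-x_0\|\le\rho/10$ and $\|v_k\|\le s$, and Lemma~\ref{lem:line} applies at $x_k$. Assume \eqref{eq:inv} at $k$, and follow an attempt until it ends.

\textbf{Negative eigenvalues.} If the check in line~\ref{ln:neg} passes, then $e^\top\nabla^2f(x_k)e<-\delta\le-4\rho^2$. Lemma~\ref{lem:line} then forces a restart. So the while loop is reached only if $B\succeq-3\delta I$, and then $M\succeq9\delta I$.

If $\textsc{Check}(p)$ passes, Lemma~\ref{lem:repair} and $6s\le\delta$ give
\begin{equation}\label{eq:model}
\|(\nabla^2\psi_k(z')-M)p\|\le3\delta\|p\|\qquad\text{whenever }\|z'-x_k\|\le6s .
\end{equation}

\textbf{A long first step.} Suppose the first step passes its check and $\|p\|>\ell:=3s$. Let $e=p/\|p\|$ and $z'=x_k+\ell e$. We have $\ip{\nabla\psi_k(x_k)}e\le-\ell\,e^\top Me+\zeta$. By \eqref{eq:model} and \eqref{eq:params},
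\[
\psi_k(z')-\psi_k(x_k)\le-\tfrac{\ell^2}2(e^\top Me-3\delta)+\ell\zeta\le0 .
\]
Since $\psi_k(x_k)=\hat f(x_k)$, it follows that
\[
f(z')\le\hat f(x_k)-\tfrac m2\ell^2+ms\ell=\hat f(x_k)-6\rho^4\le f(x_0)-5\rho^4 .
\]
By Lemma~\ref{lem:test}, line~\ref{ln:long} restarts.

\textbf{A short first step.} Suppose instead that the first step has length at most $3s$. Consider a checked step from $z$ to $z+p$ inside the ball of \eqref{eq:model}. Since $g_k(z)+Mp=0$, we have $\|g_k(z+p)\|\le3\delta\|p\|+2\zeta$. If the loop continues, then $2\zeta<\|g_k(z+p)\|/3$, and so
\[
6\zeta<\|g_k(z+p)\|\le\tfrac92\delta\|p\| .
\]
The next step therefore has length at most $\|p\|/2$. By induction, all loop points remain within $6s$ of $x_k$, and the loop has $O(1+\log(\delta s/\zeta))$ iterations. This proves (ii).

\textbf{The induction step.} Suppose line~\ref{ln:accept} defines $x_{k+1}$. The stopping rule of the loop gives
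\begin{equation}\label{eq:prox}
\nabla\hat f(x_{k+1})+m\big[(1+2q)v_{k+1}-v_k\big]=\eta_{k+1},\qquad\|\eta_{k+1}\|\le7\zeta .
\end{equation}
We have $\|v_{k+1}\|\le6s\le\rho/5$, and \textsc{Line} did not restart. So $\hat f$ is convex on $[x_k,x_{k+1}]$, and
\begin{equation}\label{eq:cvx}
\hat f(x_{k+1})-\hat f(x_k)\le\ip{\nabla\hat f(x_{k+1})}{v_{k+1}} .
\end{equation}
Combining the last two displays,
\[
\mathcal H_{k+1}-\mathcal H_k\le\ip{\nabla\hat f(x_{k+1})+m(v_{k+1}-v_k)}{v_{k+1}}=\ip{\eta_{k+1}}{v_{k+1}}-2mq\|v_{k+1}\|^2\le7\zeta .
\]
The second part of \eqref{eq:inv} holds because $\textsc{Test}(x_{k+1})$ did not restart. This completes the induction.

Every tested point and every finite-difference point is within $2\rho$ of an iterate. The Simpson midpoints lie between $x_0$ and a tested point. This proves (i), and Lemma~\ref{lem:test} gives the first claim of (iii).

\textbf{The last line.} Suppose line~\ref{ln:last} is completed without a restart. The derivative of $\hat f$ at $x_K$ in the unit direction of $g(x_K)$ is at least $50\rho^3-\zeta-\alpha\rho/10\ge9\rho^3$. As $\|\nabla^2\hat f\|\le2$, we obtain
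\begin{equation}\label{eq:gap}
\hat f(x_K)-\hat f(w)\ge8\rho^6 .
\end{equation}
For $1\le k\le K$ we have $\|w-x_k\|\le\rho/3$. Since $mq^2=\rho^2$, Lemma~\ref{lem:line} gives
\begin{equation}\label{eq:sc}
\ip{\nabla\hat f(x_k)}{x_k-w}\ge\hat f(x_k)-\hat f(w)+\tfrac{mq^2}2\|x_k-w\|^2 .
\end{equation}
Define
\[
u_k=v_k+q(x_k-w),\qquad \mathcal E_k=\hat f(x_k)-\hat f(w)+\tfrac m2\|u_k\|^2 .
\]
By \eqref{eq:prox}, $m(u_k-u_{k-1})=\eta_k-\nabla\hat f(x_k)-mqv_k$. Using \eqref{eq:cvx}, then \eqref{eq:sc} and $\|u_k\|\le1$,
\begin{align*}
\mathcal E_k-\mathcal E_{k-1}&\le\ip{\nabla\hat f(x_k)}{v_k}+m\ip{u_k}{u_k-u_{k-1}}\\
&=\ip{\eta_k}{u_k}-q\Big[\ip{\nabla\hat f(x_k)}{x_k-w}+m\|v_k\|^2+mq\ip{v_k}{x_k-w}\Big]\\
&\le7\zeta-q\,\mathcal E_k .
\end{align*}
Because $\alpha\ge mq^2$ and $\textsc{Test}(w)$ did not restart, $\mathcal E_0\le f(x_0)-f(w)\le\frac32\rho^4$. Also $(1+q)^{-K}\le e^{-qK/2}\le\rho^2$. Hence $\mathcal E_K\le\frac32\rho^6+7K\zeta=\frac52\rho^6$, which contradicts \eqref{eq:gap}. \qed

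\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Notation in this section is local, and all implied constants are absolute. Call a function \emph{tame} if its derivatives of orders $0$ to $4$ have norm $O(1)$ and it satisfies the bounds of Assumption~\ref{as:trace} with $\Lambda=O(1)$. Tameness is preserved by the sum or product of two functions, and by composition with a fixed smooth scalar function. This is because the cross terms in the Hessian and in its derivative have rank one.

\textbf{Construction.} For a large integer $\kappa$, set
\[
\rho=\kappa^{-3},\qquad M=\kappa^3,\qquad p=\lceil9\log\kappa\rceil,\qquad N=\lfloor\kappa^9/p\rfloor .
\]
Fix the following scalar functions.
\begin{itemize}
\item $\Gamma$ is smooth, equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and is strictly increasing between.
\item $\chi\ge0$ is smooth and nondecreasing, $\chi'$ has compact support, and $\chi'=5$ on $[-2,2]$.
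\item $P(0)=0$ and $P'(t)=\Gamma(|t|)\,\Gamma(p+3-|t|)$.
\item $\omega(u)=u/(1+u)$.
\end{itemize}
The variables are switches $t_2,\dots,t_{N+1}\in\R$ and blocks $z_{ij}\in\R^{3\kappa}$, for $i\le N$ and $j\le2M$. We put $t_1=+\infty$ and $z_i=(z_{ij})_j$. Let $\mathsf L$ be the Laplacian of the path on $3\kappa$ vertices. Let $a$ and $b$ be the unit-norm indicators of its first and last $\kappa$ vertices. Define $\Psi_{i0}=1$, $\Psi_{ij}=\Gamma(b^\top z_{ij}/\rho)$, $Q_i=\sum_jz_{ij}^\top\mathsf Lz_{ij}$, and
\begin{align*}
G_i&=54\kappa^{-4}\omega(Q_i)-\rho^4\sum_{j=1}^{2M}\Psi_{i,j-1}\,\chi(a^\top z_{ij}/\rho)-\rho^4(2+\sin t_{i+1})\sum_{j>M}\Psi_{ij},\\
\Theta_i&=\Gamma(|t_i|-p-1)\,\big(1-\Gamma(A_i)\big),\qquad A_i=\sum_{k>i}s_k^p,\qquad s_k=(|t_k|-1)_+/p,\\
\varphi&=\sum_{i=1}^N\Theta_iG_i-C_0\rho^3\sum_{i=2}^{N+1}P(t_i),\qquad f=\varphi+\tfrac{\rho^2}2\|z\|^2 .
\end{align*}
The absolute constant $C_0$ is chosen in Step~2. Each $G_i$ takes $\kappa^4$ queries to traverse, and the gates $\Theta_i$ keep only one of them active.

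\textbf{Step 1: $\varphi$ is tame.} The function $x\mapsto\omega(\|x\|^2)$ has bounded derivatives in every dimension, and $\|\mathsf L\|\le4$. So the first term of $G_i$ has derivatives of norm $O(\kappa^{-4})$. It depends on $6\kappa^4$ coordinates and is therefore tame.

Each sum in $G_i$ has $O(M)$ terms. These depend on disjoint sets of the $4M$ orthonormal coordinates $a^\top z_{ij}$ and $b^\top z_{ij}$. After multiplication by $\rho^4$, each sum has value $O(\rho^3)$, gradient $O(\rho^{5/2})$, and $l$-th derivative $O(\rho^{4-l})$ for $l=2,3,4$. The ranks are at most $4M=4/\rho$. Hence $G_i$ is tame.

Where $A_i\le1$, H\"older's inequality gives $\sum_{k>i}s_k^{p-l}\le N^{l/p}\le e^4$ for $l\le4$. This bounds the sum of the absolute entries of the diagonal tensor $D^lA_i$, and hence all the required norms. Where $A_i>1$, the gate is zero. So $\Theta_i$ is tame.

If $\Theta_k\ne0$ with $k\geq 2$, then $s_k>1$, so $\Theta_i=0$ for all $i<k$. Thus at most one gate is nonzero at any point. Where a gate vanishes, so do its derivatives, because $\Gamma$ is flat at $0$ and $1$. It follows that $\sum_i\Theta_iG_i$ is tame. The last term of $\varphi$ is separable, and it is tame because $|P|\le p+3$ and $\rho^3Np\le1$.

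\textbf{Step 2: if $|t_{N+1}|\le1$, then $\|\nabla f\|>\rho^3/10$.} Suppose otherwise. We first show that every $G_i$ is $O(\rho^3)$. Taking the inner product of $\nabla_{z_i}f$ with $z_i$ gives
\[
\rho^2\|z_i\|^2+108\,\Theta_i\kappa^{-4}\omega'(Q_i)Q_i\le O(\Theta_i\rho^{5/2}+\rho^3)\,\|z_i\| .
\]
Hence $\|z_i\|=O(\Theta_i\rho^{1/2}+\rho)$. For large $\kappa$ this gives $Q_i\le1$ and $\omega'(Q_i)\ge1/4$. The same display now yields $\Theta_i\kappa^{-4}Q_i=O(\Theta_i^2\rho^3+\rho^4)$. If $\Theta_i\ge\rho$, then $\kappa^{-4}Q_i=O(\rho^3)$. If $\Theta_i<\rho$, then $\|z_i\|=O(\rho)$ and $\kappa^{-4}Q_i=O(\kappa^{-10})=O(\rho^3)$. In both cases $|G_i|=O(\rho^3)$, with a constant independent of $C_0$.

Let $i\le N$ be the largest index with $|t_i|>1$. If $|t_i|\le p+2$, then $P'(t_i)=1$ and
\[
\partial f/\partial t_i=-C_0\rho^3+O(\rho^3).
\]
We fix $C_0$ large enough that this is below $-\rho^3$, a contradiction. So $|t_i|>p+2$. Since $A_i=0$, we have $\Theta_i=1$, and all gate derivatives vanish.

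Next we show by induction on $j$ that $\Psi_{ij}=1$. Assume $\Psi_{i,j-1}=1$ and put $u=z_{ij}/\rho$. Dividing $\nabla_{z_{ij}}f$ by $\rho^3$ gives
\[
\big(I+108\kappa^2\omega'(Q_i)\mathsf L\big)u=\beta_1a+\beta_2b+\eta,\qquad \beta_1=\chi'(a^\top u),\quad\beta_2\ge0,\quad\|\eta\|\le\tfrac1{10}.
\]
The nonzero eigenvalues of $\mathsf L$ are at least $4\sin^2(\pi/(6\kappa))\ge4/(9\kappa^2)$. The inverse of the matrix on the left therefore has norm $1$ and is within $1/12$ of the projection onto constant vectors. Its bilinear form on any pair from $\{a,b\}$ lies in $[\frac14,\frac5{12}]$.

If $b^\top u<1$, this forces $\beta_1+\beta_2<4.4$, and then $a^\top u\in[-0.1,1.94]$. But there $\beta_1=5$, a contradiction. So $b^\top u\ge1$ and $\Psi_{ij}=1$.

Finally, $|t_{i+1}|\le1$ and $P'\ge0$ give $\partial f/\partial t_{i+1}\le-\rho^4M\cos1<-\rho^3/2$. This contradiction proves the claim.

\textbf{Step 3: a query advances by one level.} Give $t_i$ the level $(i-1)M\kappa$. Give coordinate $l$ of $z_{ij}$ the level
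\[
(i-1)M\kappa+\min\big\{M\kappa,\ (j-1)\kappa+\min\{\kappa,(l-\kappa)_+\}\big\}.
\]
Suppose a point is supported on levels at most $\ell$, where $\ell\ge-1$. We claim that $\nabla\varphi$ is supported on levels at most $\ell+1$. Consider a coordinate of level at least $\ell+2$.
\begin{itemize}
\item The Laplacian contributes nothing, since neighbors differ in level by at most one.
\item If the coordinate lies in the first third of $z_{ij}$, then the last third of $z_{i,j-1}$ has the same level and vanishes. So $\Psi_{i,j-1}=0$. For $j=1$, we instead have $t_i=0$ and $\Theta_i=0$.
\item If it lies in the last third of $z_{ij}$, that whole third vanishes, and $\Gamma'(0)=0$.
\item If it is $t_i$, then $P$ and the gates are flat in $t_i$ at $0$. The blocks $z_{i-1,j}$ with $j>M$ have the same level and vanish, so the sine term contributes nothing.
\end{itemize}
This proves the claim.

\textbf{Step 4: an RLHF instance.} Write $\nu=(\nu',\nu'')$. Let $O=O'\oplus O''$ have orthonormal columns, and set $(t,z)=O^\top\nu$, so that $t$ depends on $\nu'$ and $z$ on $\nu''$. Take one action, $H=1$, $\nu_0=0$, $\theta^0=0$,
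\[
\Omega(\theta)=\tfrac12\theta^2,\qquad Z(\nu)=-\tfrac{\rho^2}2\|\nu''\|^2 .
\]
The initial state is $(O,\varsigma)$, where the environment fixes $O$ and $\varsigma$ is a uniform sign. The labeler prefers the larger sign and breaks ties by a fair coin. With an absolute constant $C_1\ge1+\sup|\varphi|$, let
\[
r_\nu(O,\varsigma)=\tfrac\varsigma2\,\sigma^{-1}\big(e^{-2(\varphi(O^\top\nu)+C_1)}\big).
\]
This reward and the utility \eqref{eq:bt} are tame. We have $V=-\theta^2/2$, so lower-level calls reveal nothing about $O$. The two signs differ with probability $1/2$, which gives
\[
F=-\varphi(O^\top\nu)-C_1-\tfrac12\log2 .
\]
All three assumptions hold with absolute constants. Also $O^\top\nabla\Phi(\nu)=-\nabla f(O^\top\nu)$.

\textbf{Step 5: choosing $O$.} Treat the output as query $T+1$. After seeing query $k$, choose the columns of level $k-1$ orthogonal to all queries so far and to all earlier columns. At the end, choose the remaining columns in the same way. This is possible if each of $\nu'$ and $\nu''$ has $T+1$ spare dimensions.

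For query $k$, the point $O^\top\nu$ is then supported on levels at most $k-2$. By Step~3, its value and gradient depend only on columns already chosen. So all answers are consistent with the final $O$. The output has $t_{N+1}=0$ provided $NM\kappa\ge T$. Since $NM\kappa=\Theta(\kappa^{13}/\log\kappa)$, this holds for some $\kappa=O((T\log T)^{1/13})$. Step~2 now gives
\[
\|\nabla\Phi(\hat\nu)\|\ge\|\nabla f(O^\top\hat\nu)\|>\kappa^{-9}/10=\Omega\big((T\log T)^{-9/13}\big).
\]
Squaring proves the theorem. \qed

\section{Discussion of Assumption \ref{as:lower}}\label{app:assump}

Assumption~4 of \cite{parl} requires a unique optimizer and requires the eigenvalues of $\nabla^2_\theta V$ to avoid $(-\hat\mu,\hat\mu)$ everywhere. The eigenvalues are continuous in $\theta$ and nonpositive at the maximizer. Hence $\nabla_\theta^2V\preceq-\hat\mu I$ on all of $\R^d$. The maximizer is then continuous in $\nu$, and gradient ascent from any $\theta^0$ reaches the ball of Assumption~\ref{as:lower} in $O(\log(2+\|\theta^0-\theta^*(\nu_0)\|))$ steps.

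A strongly concave function on $\R^d$ is unbounded. The global condition therefore cannot hold when $|r_\nu|$ is bounded and $\Omega=0$. This is why we allow a regularizer and ask only for local curvature.

Assumption~\ref{as:lower} can be met in both cases. With sufficiently strong weight decay $\Omega$, the function $V$ is strongly concave for every model satisfying Assumption~\ref{as:smooth}. For an example with $\Omega=0$, let the action be two independent signs $a,a'$ with mean $\tanh\theta$. Take $r_\nu=a\,h(\nu)-aa'/2$, where $h$ is smooth and $|h|\le1/2$. Then $\tanh\theta^*(\nu)=h(\nu)$, and the lower-level Hessian there is $-(1-h^2)^2\le-9/16$.

\end{document}
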